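\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\hE}{\hat{\mathsf E}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qf}{Q^{\rm fix}}
\DeclareMathOperator{\tr}{tr}

\title{How many shots? A second order reduction of singular control with stopping to optimal stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

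\begin{document}
\maketitle

\begin{abstract}
We show that a finite-fuel problem of singular stochastic control with discretionary stopping can be solved to within $O(N^{-2})$ using at most $N$ impulses, or `shots'. The running and terminal costs are assumed nonnegative and semiconcave. The dimension and the additive noise are arbitrary, and neither convexity nor a Markov property is required. When fuel has a constant positive price per unit of Euclidean length, equal shots suffice and the error bound is explicit and does not involve the dimension. For Brownian noise this approximation is the $N$-fold iterate of the optimal stopping problem introduced by Moriarty (2015). For general prices we find the worst-case error, in both $N$ and the dimension, up to an absolute factor. Finally, for a class of one-dimensional Brownian problems, and in particular for that of Karatzas, Ocone, Wang and Zervos (2000), we prove a gap theorem: from each initial state, either one shot is optimal or the error has exact order $N^{-2}$.
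\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the problem of singular control with discretionary stopping
\begin{equation}\label{eq:intro}
Q:=\inf_{\xi,\tau}\EE\bigg[\int_0^\tau e^{-\alpha t}f(X_t+\xi_t)\,dt+k\int_{[0,\tau]}e^{-\alpha t}\,d\check\xi_t+e^{-\alpha\tau}g(X_\tau+\xi_\tau)1_{\{\tau<\infty\}}\bigg],
\end{equation}
where $X$ is a given process in $\R^d$, $\tau$ is a stopping time, and the total variation $\check\xi$ of the control $\xi$ may not exceed the {\em fuel level} $c$. For one-dimensional convex problems without stopping, a derivative of the value function is classically the value of an optimal stopping problem (Karatzas and Shreve \cite{KS}, El Karoui and Karatzas \cite{EK}). Discretionary stopping removes the convexity on which this connection rests. Even for scalar Brownian motion and quadratic costs, Karatzas, Ocone, Wang and Zervos \cite{KOWZ} left a range of parameters open.

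Moriarty \cite{M} approached that range through a different connection. If all the fuel must be spent in a single shot then \eqref{eq:intro} is itself an optimal stopping problem, which can be solved by the geometric method of Dynkin \cite{Dynkin} and Dayanik and Karatzas \cite{DK}. He showed that nothing is lost by this restriction when $c$ is small and the parameters lie in one part of the open range, and observed that the heuristic breaks down in the other part. Moriarty and Rodosthenous \cite{MR} later completed the solution of the quadratic problem, and left the development of the {\em one-shot} technique into a general method for future work. In the present paper we obtain such a method by allowing $N$ shots, and determine its accuracy.

\subsection{The $N$-shot problem}

Let $Q_N$ be the value when at most $N$ shots may be fired on each path. Following a given control with $N$ shots produces a tracking error of order $c/N$, which suggests that $Q_N-Q$ has the same order. We show that the order is in fact $N^{-2}$. In the first two results below, $X$ is any adapted c\`adl\`ag process, and $f,g\ge0$ are any functions such that the Hessians of $f/\alpha$ and $g$ are bounded above by a positive semidefinite matrix $M$, whose largest eigenvalue is $\mu$.

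\begin{enumerate}
\item[i)] If $k>0$ and fuel is measured by Euclidean length, then shots of equal size $h=c/N$ lose at most
\[
\frac{\mu h^2}{2}\bigg(1+\frac{\sqrt{8\mu Q}+\mu h}{k}\bigg)
\]
in every dimension (Theorem \ref{th:equal}). For scalar Brownian motion, the control problem is thus solved to second order by taking $N+1$ convex minorants.

\item[ii)] If the price of fuel depends arbitrarily on time and direction, and may be zero or infinite, then
\[
Q_N-Q\le Cc^2\min\bigg\{\frac{\mu}{N},\frac{\tr M}{N^2}\bigg\}
\]
with an absolute constant $C$. For every $N$ and $d$ there is a problem attaining this bound up to an absolute factor (Theorem \ref{th:general}).

\item[iii)] For one-sided control of scalar Brownian motion, with smooth costs satisfying a single crossing condition, there are only two possibilities at each initial state. Either $Q_1=Q$, or $N^2(Q_N-Q)$ stays between two positive constants (Theorem \ref{th:gap}). This dichotomy holds in the problem of \cite{KOWZ} for all parameter values, and there both cases occur (Corollary \ref{cor:kowz}).
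\end{enumerate}

It follows that a fixed charge $\eps$ per shot raises the value by $O(\eps^{2/3})$, and in the setting of i) this remains true with unlimited fuel (Corollary \ref{cor:fixed}). Upper bounds of order $N^{-2}$ also hold for controlled diffusions with smooth coefficients, when the horizon is finite and the costs are in addition Lipschitz (Theorem \ref{th:sde}). The upper bounds require no information about free boundaries, nor the existence of an optimal control. The gap theorem is proved only in one dimension, and we do not identify a limit for $N^2(Q_N-Q)$.

In deterministic linear minimum-fuel problems finitely many impulses are exactly optimal (Neustadt \cite{Neustadt}). With noise, the convergence of impulse control to singular control as a fixed charge vanishes goes back to Menaldi and Robin \cite{MenR}; see \cite{BBCS} and \cite{HSZ} for recent results. The sensitivity to a small charge has been studied in particular models and scaling regimes, for example in \cite{Oks}, \cite{ARS} and \cite{CRT}, and the exponent $2/3$ is familiar from explicitly solvable one-dimensional examples. We are not aware of an earlier second order bound for general multidimensional or nonconvex problems.

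Our upper bounds come from replacing a control by a random $N$-shot control with the same mean. Plain sampling of this kind is Maurey's empirical method \cite{Pisier} and gives order $N^{-1}$. To gain the second power in i) we show that a nearly optimal control cannot change direction too often. In ii) we keep the rounding error close to a fixed Gaussian law, an idea due to Liu, Sah and Sawhney \cite{LSS} in online discrepancy theory (see also \cite{ALS}). We combine it with Wilson's decomposition of the Gaussian density into long intervals \cite{Wilson}, in order to obtain sparse nonnegative weights which respect the fuel constraint exactly.

Section \ref{sec:background} contains the setup. The iterated stopping problems are introduced and compared with the control problem in Section \ref{sec:family}, and general prices are treated in Section \ref{sec:prices}. In Section \ref{sec:fb} we analyse the free boundary in one dimension, and in Section \ref{sec:gap} we deduce the gap theorem.

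\section{Background}\label{sec:background}

Let $(\Omega,\cF,(\cF_t),\PP)$ satisfy the usual conditions and let $X$ be an adapted c\`adl\`ag process in $\R^d$. We write $|\cdot|$ for the Euclidean norm and measure fuel in a norm $\|\cdot\|\ge|\cdot|$. For $c\in[0,\infty]$ let $\cA(c)$ consist of the adapted right-continuous processes $\xi$ in $\R^d$, with $\xi_{0-}=0$, whose $\|\cdot\|$-variation $\check\xi_t$ on $[0,t]$ is finite and at most $c$ for all $t$. Then $d\xi_t=\theta_t\,d\check\xi_t$ for an optional {\em direction} process $\theta$ with $\|\theta_t\|=1$. The {\em price} of fuel is a Borel function $\kappa:[0,\infty)\times\R^d\to[0,\infty]$. With $\alpha>0$ and $Y=X+\xi$, the cost of a policy $(\xi,\tau)$ is
\begin{equation}\label{eq:J}
J(\xi,\tau):=\EE\bigg[\int_0^\tau e^{-\alpha t}f(Y_t)\,dt+\int_{[0,\tau]}e^{-\alpha t}\kappa(t,\theta_t)\,d\check\xi_t+e^{-\alpha\tau}g(Y_\tau)1_{\{\tau<\infty\}}\bigg].
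\end{equation}
Its infimum over $\xi\in\cA(c)$ and stopping times $\tau$ is $Q$, which we suppose finite. Controls are always taken to be constant after $\tau$. Our standing assumption is that
\begin{equation}\label{eq:sc}
f,g:\R^d\to[0,\infty),\qquad f(y)-\tfrac\alpha2\,y\cdot My\ \text{ and }\ g(y)-\tfrac12\,y\cdot My\ \text{ are concave},
\end{equation}
for a positive semidefinite matrix $M$ with largest eigenvalue $\mu>0$. Two cases, both with $\|\cdot\|=|\cdot|$ and a constant $k>0$, have names:
\begin{enumerate}
\item[a)] the {\em isotropic case} $\kappa\equiv k$, which is \eqref{eq:intro};
\item[b)] the {\em monotone case} $d=1$, $\kappa(t,-1)=k$, $\kappa(t,1)=\infty$.
\end{enumerate}

A {\em shot control} is a piecewise constant $\xi\in\cA(c)$ with finitely many jumps, or {\em shots}, in each bounded interval. Its expected discounted number of shots is $\nu(\xi):=\EE\sum_te^{-\alpha t}1_{\{\Delta\xi_t\ne0\}}$. We write $Q_N$ for the infimum of $J$ over shot controls with almost surely at most $N$ shots, and $\Qf_\eps$ for the infimum of $J+\eps\nu$ over all shot controls. In both cases $\tau$ is also optimised.

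\begin{Remark}\label{rem:kowz}
The {\em quadratic problem} of \cite{KOWZ}, \cite{M} and \cite{MR} is the isotropic case with $d=k=1$, $X=x+W$ for a Brownian motion $W$, $f(y)=\lambda y^2$ and $g(y)=\delta y^2$, where $\lambda,\delta>0$. Here $\mu=2\max\{\lambda/\alpha,\delta\}$. By symmetry we may take $x\ge0$, and then $Q$, $Q_N$ and $\Qf_\eps$ equal their counterparts in the monotone case. Indeed, given any policy, discard the increasing part of $\xi$ and stop no later than the first time the new position is nonpositive, shortening the last jump if necessary so that it ends at $0$. This increases neither the cost nor the number of shots.
\end{Remark}

Below $u$ is a point of an auxiliary probability space, and $\hE$ denotes expectation in $u$ with $\omega\in\Omega$ held fixed.

\begin{Definition}
A {\em rounding} of $\xi\in\cA(c)$ is a jointly measurable family $\eta=(\eta^u)$, with $\eta^u\in\cA(c)$ for almost every $u$, such that $d\eta_t=\theta_t\,d\check\eta_t$ for the direction process $\theta$ of $\xi$, and $\hE\check\eta_t=\check\xi_t$ for all $t$.
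\end{Definition}

\begin{Lemma}\label{lem:avg}
Let $\eta$ be a rounding of $\xi$ and put $v_t=\hE[(\eta_t-\xi_t)\cdot M(\eta_t-\xi_t)]$. Then
\[
\hE J(\eta,\tau)\le J(\xi,\tau)+\frac12\EE\bigg[\int_0^\tau\alpha e^{-\alpha t}v_t\,dt+e^{-\alpha\tau}v_\tau1_{\{\tau<\infty\}}\bigg].
\]
\end{Lemma}

\begin{proof}
The random measure $d\check\eta$ has $\hE$-mean $d\check\xi$. Hence the average fuel cost is unchanged and $\hE\eta_t=\xi_t$. Jensen's inequality and \eqref{eq:sc} give $\hE f(X_t+\eta_t)\le f(Y_t)+\frac\alpha2v_t$ and $\hE g(X_t+\eta_t)\le g(Y_t)+\frac12v_t$. Since $\tau$ does not depend on $u$, Tonelli's theorem completes the proof.
\end{proof}

Some value of $u$ does at least as well as the average, so the policies that we obtain are not randomised.

\section{An iterated family of optimal stopping problems}\label{sec:family}

This section concerns the isotropic and monotone cases. Fix $h>0$ such that $c/h$ is an integer or infinite. Let $Q^h$ be the value when the controller may fire at most $c/h$ shots, each of length exactly $h$ and cost $kh$. Several shots may be fired at the same instant. By the triangle inequality,
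\[
Q\le Q_N\le Q^{c/N}\qquad(0<c<\infty).
\]

\subsection{Solution by repeated minorants}

Suppose for the moment that $X=x+W$, where $W$ is an $(\cF_t)$-Brownian motion. For a continuous obstacle $\varphi$ of polynomial growth define
\[
\cS\varphi(x):=\inf_\tau\EE\bigg[\int_0^\tau e^{-\alpha t}f(X_t)\,dt+e^{-\alpha\tau}\varphi(X_\tau)1_{\{\tau<\infty\}}\bigg].
\]
Let $V_j(x)$ be the value $Q^h$ when $c=jh$. The usual dynamic programming recursion for multiple stopping reads
\begin{equation}\label{eq:rec}
V_0=\cS g,\qquad V_j=\cS\Big(g\wedge\big(kh+\min_{|z|=h}V_{j-1}(\cdot+z)\big)\Big),
\end{equation}
where only $z=-h$ is allowed in the monotone case. For the quadratic problem, the monotone version of $V_1$ is the stopping problem studied in \cite{M}.

In one dimension each step is solved geometrically. We write $\cL=\frac12\frac{d^2}{dx^2}$ and recall the following consequence of \cite[Proposition 5.12]{DK}.

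\begin{Proposition}\label{prop:DK}
Let $d=1$ and $R(x)=\EE\int_0^\infty e^{-\alpha t}f(X_t)\,dt$. As a function of $y=e^{2\sqrt{2\alpha}x}$, the quantity $\sqrt y\,(\cS\varphi-R)$ is the greatest nonpositive convex minorant of $\sqrt y\,(\varphi-R)$. In particular $\cS\varphi$ is continuous, and $(\cL-\alpha)\cS\varphi+f$ is a nonnegative measure which vanishes on $\{\cS\varphi<\varphi\}$.
\end{Proposition}

\subsection{Second order accuracy}

We return to a general process $X$ and state our first main result.

\begin{Theorem}\label{th:equal}
Assume \eqref{eq:sc}, and let $c/h$ be an integer or infinite. In the isotropic case
\[
0\le Q^h-Q\le\frac{\mu h^2}{2}\bigg(1+\frac{\sqrt{8\mu Q}+\mu h}{k}\bigg),
\]
and in the monotone case $0\le Q^h-Q\le\mu h^2/8$.
\end{Theorem}

\begin{proof}
Fix a policy $(\xi,\tau)$ with finite cost $J$.

1. {\em Sampling the fuel.} For $s>0$ let $T(s)=\inf\{t\ge0:\check\xi_t\ge s\}$. This is a stopping time, $T(s)\le t$ if and only if $s\le\check\xi_t$, and $\xi_t=\int_0^{\check\xi_t}\theta_{T(s)}\,ds$. For $1\le j\le c/h$ take independent auxiliary variables $s_j$, uniform on $((j-1)h,jh]$, and set
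\begin{equation}\label{eq:strat}
\eta_t=h\sum_j\theta_{T(s_j)}1_{\{s_j\le\check\xi_t\}}.
\end{equation}
This is a rounding of $\xi$, and each $\eta^u$ is admissible for $Q^h$. Write $T_j=T(jh)$. When $T_j<\infty$ put
\[
\zeta_j=\int_{(j-1)h}^{jh}\theta_{T(s)}\,ds,\qquad a_j=1-\frac{|\zeta_j|}{h},
\]
and otherwise put $a_j=0$. Thus $ha_j$ is the difference between the length of the $j$th arc of $\xi$ and that of its chord $\zeta_j$.

The terms of \eqref{eq:strat} are independent. If $T_j\le t$, the $j$th term has variance $h^2-|\zeta_j|^2\le2h^2a_j$. At most one of the other terms is not identically zero, and its variance is at most $h^2$. Therefore
\begin{equation}\label{eq:var}
\hE|\eta_t-\xi_t|^2\le h^2\Big(1+2\sum_ja_j1_{\{T_j\le t\}}\Big).
\end{equation}
For finite $s\le\tau$ we have $\int_s^\tau\alpha e^{-\alpha t}dt+e^{-\alpha\tau}1_{\{\tau<\infty\}}=e^{-\alpha s}$. Lemma \ref{lem:avg} now gives
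\begin{equation}\label{eq:step1}
\hE J(\eta,\tau)\le J+\frac{\mu h^2}{2}(1+2A),\qquad A:=\EE\sum_je^{-\alpha T_j}a_j.
\end{equation}
In the monotone case every $a_j$ vanishes and the remaining variance is at most $h^2/4$. Letting $J\downarrow Q$ proves the second claim.

2. {\em Cutting corners.} In the isotropic case we bound $A$ by comparing $\xi$ with the control which follows its chords:
\[
\xi'_t=\sum_j\zeta_j1_{\{T_j\le t\}}\quad(t<\tau),\qquad\xi'_t=\xi_\tau\quad(t\ge\tau).
\]
Since $\zeta_j$ is $\cF_{T_j}$-measurable, $\xi'\in\cA(c)$. Each arc of $\xi$, including a final incomplete one, is replaced by its chord and paid for no earlier than before. The expected fuel cost therefore falls by at least $khA$. The terminal cost is unchanged, and $|\xi'_t-\xi_t|\le h$ for all $t$.

By \eqref{eq:sc}, for each $y$ there is a vector $p$ such that
\[
0\le f(y+z)\le f(y)+p\cdot z+\tfrac12\alpha\mu|z|^2\quad\text{for all }z.
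\]
The choice $z=-p/(\alpha\mu)$ shows that $|p|^2\le2\alpha\mu f(y)$. By the Cauchy--Schwarz inequality, the expected running cost thus rises by at most
\[
\EE\int_0^\tau e^{-\alpha t}\Big(h\sqrt{2\alpha\mu f(Y_t)}+\tfrac12\alpha\mu h^2\Big)dt\le h\sqrt{2\mu J}+\tfrac12\mu h^2.
\]
However $J(\xi',\tau)\ge Q$, and so
\[
khA\le h\sqrt{2\mu J}+\tfrac12\mu h^2+(J-Q).
\]
We substitute this into \eqref{eq:step1} and let $J\downarrow Q$.
\end{proof}

\section{General prices}\label{sec:prices}

For a general price the chord of a control may be no cheaper than its arc, or may be forbidden, so that nearly optimal controls can change direction arbitrarily fast. We therefore construct a rounding which is accurate for {\em every} control. In this section $C$ denotes an absolute constant, which may change between occurrences, and $[V]_4=(\hE V^4)^{1/4}$. We begin with a discrete statement.

\begin{Proposition}\label{prop:weights}
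Let $n$ be a power of $2$. There is a rule which assigns to any $\theta_1,\dots,\theta_n$ in the Euclidean unit ball of $\R^d$ random weights $q_1,\dots,q_n\ge0$, each $q_i$ being a measurable function of $(u,\theta_1,\dots,\theta_i)$, such that:
\begin{enumerate}
\item almost surely $\sum_iq_i=n$ and at most $13\sqrt n$ weights are nonzero;
\item $\hE q_i=1$ for each $i$;
\item $\big[\sum_{i\le m}(q_i-1)\,a\cdot\theta_i\big]_4\le C\sqrt n$ for each $m\le n$ and each unit vector $a$.
\end{enumerate}
\end{Proposition}

\begin{proof}
For $n=1$ take $q_1=1$. Given the rule for $n$, we construct the rule for $2n$ in three steps. Let $E_n$ be the supremum of the left hand side of part 3 over all $a$, $m$ and $(\theta_i)$.

1. {\em The first $n$ weights.} Write $\gamma^0$ for the last coordinate of $\gamma\in\R^{d+1}$. Let $\pi$ be the Gaussian law $\mathcal N(0,nI)$ on $\R^{d+1}$, conditioned on the slab $\{|\gamma^0|<n/2\}$. The slab has probability at least $1/3$. Put $v_i=(\theta_i,1)$ and draw $\Gamma_0$ from $\pi$. We will choose $q_i$ so that
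\[
\Gamma_i:=\Gamma_{i-1}+(q_i-1)v_i
\]
again has law $\pi$.

Write $\Gamma_{i-1}=\Gamma^\perp+yv_i$ with $\Gamma^\perp\perp v_i$. Given $\Gamma^\perp$, the density of $y$ is proportional to $e^{-y^2/2s^2}1_H(y)$, where $s^2=n/|v_i|^2\ge n/2$ and $H$ is the interval cut out by the slab. Following \cite{Wilson}, define
\[
I_r=\Big(-s\sqrt{2\log\tfrac1r},\ s\sqrt{2\log\tfrac1{1-r}}\Big),\qquad0<r<1.
\]
Then $\int_0^11_{I_r}(y)\,dr=e^{-y^2/2s^2}$, and each $I_r$ has length at least $s\sqrt{2\log2}\ge\sqrt n/2$. Draw $r$ uniformly from $\{r:y\in I_r\}$. Given $(\Gamma^\perp,r)$, the variable $y$ is now uniform on the interval $I_r\cap H$, whose length we call $l$.

Let $q_i$ be the almost surely unique multiple of $l$ for which $y-1+q_i\in I_r\cap H$. It is nonnegative. Since translation modulo $l$ preserves the uniform law, $\Gamma_i$ has law $\pi$ and $\hE q_i=1$.

We have $\sum_{i\le m}(q_i-1)v_i=\Gamma_m-\Gamma_0$ for $m\le n$. The component of this sum in any unit direction therefore has $[\cdot]_4$ at most $C\sqrt n$. Its last coordinate shows that $S:=\sum_{i\le n}q_i\le2n$.

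If $l<\sqrt n/2$ then an endpoint of $I_r\cap H$ is an endpoint of $H$, and hence $|\Gamma^0_{i-1}|\ge(n-\sqrt n)/2$. The event $\mathcal B$ that this happens for some $i\le n$ has probability at most $6ne^{-(\sqrt n-1)^2/8}$. Outside $\mathcal B$ every nonzero weight is at least $\sqrt n/2$, so there are at most $4\sqrt n$ of them.

2. {\em The last $n$ weights.} Apply the rule for $n$ to $\theta_{n+1},\dots,\theta_{2n}$, using independent randomness, and multiply the resulting weights by $\varrho=2-S/n\ge0$. We have $\hE\varrho=1$ and $[\varrho-1]_4\le C/\sqrt n$. The $2n$ weights now have mean $1$ and sum to exactly $2n$. By independence and the triangle inequality, the quantity in part 3 is at most
\[
C\sqrt n+[\varrho]_4E_n+n[\varrho-1]_4\le(1+C/\sqrt n)E_n+C\sqrt n.
\]
Outside $\mathcal B$, at most $n':=\lfloor17\sqrt n\rfloor$ weights are nonzero.

3. {\em Capping the number of weights.} Retain the weights up to and including the $n'$th nonzero one, or all of them if there are fewer. The sum $S'$ of the later weights is already known at this index, because the total is $2n$. If $S'>0$, draw an independent uniform $U\in(0,1)$. Give weight $S'$ to the first later index at which the running sum of the later weights reaches $US'$, and weight $0$ to the other later indices.

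This operation is nonanticipating and preserves both the sum and the means. It leaves at most $n'+1\le13\sqrt{2n}$ nonzero weights. It has no effect outside $\mathcal B$, and on $\mathcal B$ it changes the sums in part 3 by at most $4n$. Since $[4n1_{\mathcal B}]_4\le C$, we conclude that
\[
E_{2n}\le(1+C/\sqrt n)E_n+C\sqrt n,\qquad E_1=0.
\]
The product $\prod_j(1+C2^{-j/2})$ converges, so $E_n\le C\sqrt n$.
\end{proof}

\begin{Corollary}\label{cor:round}
Let $0<c<\infty$ and $N\ge1$. Every $\xi\in\cA(c)$ has a rounding $\eta$ with at most $N$ shots such that
\[
[a\cdot(\eta_t-\xi_t)]_4\le Cc/N\quad\text{for all $t\ge0$ and all unit vectors $a$}.
\]
\end{Corollary}

\begin{proof}
For $N<13$ use \eqref{eq:strat} with $h=c$. Otherwise let $n$ be the largest power of $2$ with $13\sqrt n\le N$, and form \eqref{eq:strat} with $h=c/n$. Its error in direction $a$ is a sum of $n$ independent centred terms bounded by $2h$, and so has $[\cdot]_4$ at most $Ch\sqrt n$.

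Now, with independent randomness, multiply the $i$th shot by the weight $q_i$ which Proposition \ref{prop:weights} assigns to the vectors $\theta_{T(s_i)}1_{\{T(s_i)<\infty\}}$. For fixed $u$ this weight is $\cF_{T(s_i)}$-measurable, so by parts 1 and 2 we obtain a rounding with at most $N$ shots. Given $\omega$ and $(s_i)$, the shots fired by time $t$ form a fixed initial segment of the sequence. By part 3 the additional error is again at most $Ch\sqrt n=Cc/\sqrt n\le Cc/N$.
\end{proof}

\begin{Theorem}\label{th:general}
Assume \eqref{eq:sc} and $0<c<\infty$. For every norm $\|\cdot\|\ge|\cdot|$, every price $\kappa$ and every $N\ge1$,
\[
0\le Q_N-Q\le Cc^2\min\bigg\{\frac\mu N,\frac{\tr M}{N^2}\bigg\},
\]
where $C$ is an absolute constant. Conversely, for all $c$, $d$ and $N$ there is a problem with $M=2I$ in which
\[
Q_N-Q\ge\frac{c^2}{48e}\min\bigg\{\frac1N,\frac d{N^2}\bigg\}.
\]
\end{Theorem}

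\begin{proof}
The rounding \eqref{eq:strat} with $h=c/N$ has $v_t\le\mu Nh^2$. Diagonalising $M$, the rounding of Corollary \ref{cor:round} has $v_t\le Cc^2N^{-2}\tr M$. The upper bound follows from Lemma \ref{lem:avg}.

For the converse let $d'=d\wedge N$, let $e_i$ be the coordinate vectors, and take
\[
\|\cdot\|=|\cdot|,\quad\alpha=1,\quad f(y)=|y|^2,\quad g\equiv c^2,\quad X_t=-\frac{c}{d'}(t\wedge1)(e_1+\dots+e_{d'}).
\]
Choose disjoint countable dense sets $D_1,\dots,D_{d'}\subset[0,\infty)$. Put $\kappa(t,e_i)=0$ for $t\in D_i$, and $\kappa=\infty$ otherwise. Many small shots cancel $X$ as closely as we wish, so $Q=0$.

A shot of finite cost moves only one coordinate. On a path with $\tau>1$ and $N_i$ shots in coordinate $i$, that coordinate of $Y$ is linear with slope $-c/d'$ on at most $N_i+1$ intervals covering $[0,1]$. If $\sum_iN_i\le N$ then, by convexity, the running cost is at least
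\[
\frac1e\sum_{i\le d'}\frac{(c/d')^2}{12(N_i+1)^2}\ge\frac{c^2d'}{12e(N+d')^2}\ge\frac{c^2d'}{48eN^2}.
\]
On a path with $\tau\le1$ the terminal cost is at least $c^2/e$, which is larger.
\end{proof}

\begin{Corollary}\label{cor:fixed}
Assume \eqref{eq:sc}. If $c<\infty$, or if $c=\infty$ in the isotropic case, then $0\le\Qf_\eps-Q=O(\eps^{2/3})$ as $\eps\to0$.
\end{Corollary}

\begin{proof}
If $c<\infty$, use $\Qf_\eps\le Q_N+\eps N$ with $N=\lceil\eps^{-1/3}\rceil$. If $c=\infty$, the rounding \eqref{eq:strat} has $\hE\nu(\eta)\le J(\xi,\tau)/(kh)$. The proof of Theorem \ref{th:equal} then gives $\Qf_\eps-Q\le O(h^2)+\eps Q/(kh)$, and we take $h=\eps^{1/3}$.
\end{proof}

\section{Free boundary analysis}\label{sec:fb}

The example in Theorem \ref{th:general} uses an irregular price. We now show that the order $N^{-2}$ is also forced by Brownian noise, whenever the optimal policy involves reflection. In this section and the next we consider the monotone case with $X=x+W$ and $c<\infty$, write $Q(x;c)$ for the value, and assume:
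\begin{enumerate}
\item[(H)] The functions $f,g\ge0$ are $C^2$ with bounded second derivatives. There is a point $x_*$ such that $\beta:=f'-\alpha k$ is negative on $(-\infty,x_*)$ and positive on $(x_*,\infty)$, and $g'>k$ on $[x_*,\infty)$.
\end{enumerate}
In the quadratic problem $x_*=\alpha/(2\lambda)$, and (H) holds precisely when $\lambda<\alpha\delta$. We will not use the explicit solutions with fuel from \cite{KOWZ} and \cite{MR}. From now on $C$ and $\gamma$ are positive constants which may depend on the problem and change between occurrences, and the letters $u,v$ denote fuel levels.

\subsection{The marginal value of fuel}

Let $U_t=c-\check\xi_t$ be the remaining fuel. Then $Z_t:=Y_t-U_t=x-c+W_t$ is unaffected by the control. Define
\begin{gather*}
P(z,u)=Q(z+u;u)-ku,\\
\bar f(z,u)=f(z+u)-\alpha ku,\qquad\bar g(z,u)=g(z+u)-ku.
\end{gather*}
Integrating the fuel cost by parts gives
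\begin{equation}\label{eq:P}
P(z,u)=\inf_{U,\tau}\EE\bigg[\int_0^\tau e^{-\alpha t}\bar f(Z_t,U_t)\,dt+e^{-\alpha\tau}\bar g(Z_\tau,U_\tau)1_{\{\tau<\infty\}}\bigg],
\end{equation}
where $Z=z+W$, and $U$ is adapted, right-continuous and nonincreasing with values in $[0,u]$ and $U_{0-}=u$. In particular $P\le\bar g$ and $P$ is nonincreasing in $u$.

Write $U=u\tilde U$, where $\tilde U$ takes values in $[0,1]$. Then $P$ is an infimum of functions of $(z,u)$ whose gradients are bounded by $C(1+|z|+u)$ and whose second derivatives are uniformly bounded. Hence $P$ is locally Lipschitz with the same gradient bound, and $P-K(z^2+u^2)$ is concave for some constant $K$. For $u>0$ and $0\le u'\le u$ we may therefore define
\begin{align*}
w(z,u)&=\lim_{t\downarrow0}\frac{P(z,u-t)-P(z,u)}t\ge0,\\
D_{u',u}(z)&=P(z,u')-P(z,u)=\int_{u'}^uw(z,v)\,dv.
\end{align*}
Concavity gives, for $0<u'\le u$ and $0<t\le u$,
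\begin{equation}\label{eq:wsc}
w(z,u')\le w(z,u)+2K(u-u'),\qquad D_{u-t,u}(z)\le tw(z,u)+Kt^2.
\end{equation}
Thus $w=\sup_{0<t<u}(D_{u-t,u}/t-Kt)$ is lower semicontinuous, and the {\em waiting region}
\[
\cW:=\{(z,u)\in\R\times(0,\infty):w(z,u)>0,\ P(z,u)<\bar g(z,u)\}
\]
is open. Finally put $m=(\cL-\alpha)P+\bar f$, where $\cL$ acts on $z$. Since $\bar f_u(z,u)=\beta(z+u)$, we have
\begin{equation}\label{eq:D}
(\cL-\alpha)D_{u',u}=m(\cdot,u')-m(\cdot,u)+\int_{u'}^u\beta(\cdot+v)\,dv.
\end{equation}

The next lemma transfers information from the stopping problems \eqref{eq:rec} to the control problem. Its third part is an inequality of Lewy--Stampacchia type \cite{LS}.

\begin{Lemma}\label{lem:m}
\begin{enumerate}
\item For each $u\ge0$, $P(\cdot,u)$ has a locally Lipschitz derivative and $m(\cdot,u)\ge0$.
\item For each $u>0$, $m(\cdot,u)=0$ almost everywhere on $\{z:(z,u)\in\cW\}$.
\item If $I$ is a compact interval and $P<\bar g$ on $I\times[u',u]$, then almost everywhere on $I$
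\[
m(\cdot,u)\le m(\cdot,u')+\int_{u'}^u\beta^+(\cdot+v)\,dv.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $h=u/N$ and $P_j(z)=V_j(z+jh)-kjh$, with $V_j$ as in \eqref{eq:rec}. (When $u=0$ only $P_0=P(\cdot,0)$ is needed.) Theorem \ref{th:equal} gives
\begin{equation}\label{eq:Pj}
0\le P_j-P(\cdot,jh)\le\mu h^2/8.
\end{equation}
By Proposition \ref{prop:DK}, $m_j:=(\cL-\alpha)P_j+\bar f(\cdot,jh)$ is nonnegative. For $j\ge1$ we have $P_j\le\bar g(\cdot,jh)\wedge P_{j-1}$, and $m_j$ vanishes where this inequality is strict. By \eqref{eq:Pj}, $m_j\to m(\cdot,v)$ as distributions when $h\to0$ and $jh\to v$.

1. It follows that $m(\cdot,u)\ge0$. This bounds $P_{zz}$ locally from below, while semiconcavity bounds it from above. Each $P_j$ is also semiconcave, being an infimum over policies, and so has the same regularity.

2. Let $I$ be a compact interval with $I\times\{u\}\subset\cW$. On a neighbourhood of this set both $w$ and $\bar g-P$ exceed some $\gamma>0$. For large $N$ we then have $P_N<\bar g(\cdot,u)$ and $P_{N-1}-P_N\ge\gamma h-\mu h^2/8>0$ on $I$. Hence $m_N=0$ on $I$, and we pass to the limit.

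3. For large $N$ we have $P_j<\bar g(\cdot,jh)$ on $I$ whenever $jh\in[u',u]$. At points of $I$ where $P_j<P_{j-1}$ we thus have $m_j=0$. At almost every point where $P_j=P_{j-1}$ the second derivatives of these functions agree, so that $m_j=m_{j-1}+\int_{(j-1)h}^{jh}\beta(\cdot+v)\,dv$. In both cases $m_j\le m_{j-1}+\int_{(j-1)h}^{jh}\beta^+(\cdot+v)\,dv$. We sum over $j$ and pass to the limit.
\end{proof}

\begin{Lemma}\label{lem:w}
Let $u>0$. On the half line $z>x_*-u$ we have $P(\cdot,u)<\bar g(\cdot,u)$, and $w(\cdot,u)$ is convex and nonincreasing. On the part of this half line where $w(\cdot,u)>0$,
\begin{equation}\label{eq:wode}
(\cL-\alpha)w(z,u)=\beta(z+u).
\end{equation}
\end{Lemma}

\begin{proof}
On this half line $\bar g_u=g'(z+u)-k>0$, so $P(z,u)\le\bar g(z,u-t)<\bar g(z,u)$ for small $t$.

Let $0<t<u$ and $D=D_{u-t,u}$. By \eqref{eq:D} and part 3 of Lemma \ref{lem:m}, we have $D''\ge2\alpha D\ge0$ for $z>x_*-u+t$. If $D'$ were positive at such a point then $D'+\sqrt{2\alpha}D$ would grow exponentially, which is impossible. Hence $D$ is convex and nonincreasing there, and we divide by $t$ and let $t\to0$.

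For the last claim, let $I$ be a compact interval with $I\times\{u\}\subset\cW$. Then $I\times\{u-t\}\subset\cW$ for small $t$, so both terms in $m$ vanish from \eqref{eq:D} on $I$. The same limit gives \eqref{eq:wode} in the sense of distributions, and hence classically.
\end{proof}

\subsection{Reflecting points}

The following definition describes a state at which the controller must neither stop nor fire a shot, although the marginal cost of firing is zero.

\begin{Definition}
A point $(z_0,u_0)$ with $u_0>0$ is {\em reflecting} if $P(z_0,u_0)<\bar g(z_0,u_0)$, $w(z_0,u_0)=0$, and $P(z_0,u)>P(z_0,u_0)$ for all $u\in[0,u_0)$.
\end{Definition}

\begin{Lemma}\label{lem:right}
Every reflecting point satisfies $z_0+u_0>x_*$.
\end{Lemma}

\begin{proof}
Suppose that $z_0+u_0\le x_*$. There are levels $u'<u_0$, arbitrarily close to $u_0$, with $w(z_0,u')>0$. Choose such a level and an interval $I=[z_0-3r,z_0+3r]$ so that $I\times\{u'\}\subset\cW$ and $P<\bar g$ on $I\times[u',u_0]$. For small $t>0$ let $D=D_{u_0-t,u_0}$. By \eqref{eq:D} and Lemma \ref{lem:m},
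\[
(\cL-\alpha)D(z)\le\int_{u'}^{u_0-t}\beta^+(z+v)\,dv+\int_{u_0-t}^{u_0}\beta(z+v)\,dv\quad\text{for almost every }z\in I.
\]
On $[z_0-3r,z_0-r]$ the right hand side is at most $-\gamma t$. Since $D\ge0$, it follows that $D(z_0-2r)\ge\gamma t$ for a smaller $\gamma$. On all of $I$ the right hand side is at most $C((z-z_0)^+)^2$, because $\beta$ is Lipschitz.

Now start $Z$ at $z_0$ and stop it on leaving $(z_0-2r,z_0+s)$, where $0<s<r$. The discounted probability of leaving on the left is at least $\gamma s$, and the expected time spent to the right of $z_0$ is at most $s^2$. Dynkin's formula therefore gives $D(z_0)\ge\gamma ts-Cs^4$. Taking $s=\sqrt t$ and letting $t\to0$ contradicts the bound $D(z_0)\le Kt^2$ from \eqref{eq:wsc}.
\end{proof}

Near a reflecting point we next construct a monotone boundary $B$. Waiting to its right, and firing to its left, both carry a definite cost.

\begin{Proposition}\label{prop:B}
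Let $(z_0,u_0)$ be reflecting, and let $c\ge u_0$ be such that $P(z_0,\cdot)$ is constant on $[u_0,c]$. There exist $\rho,\gamma>0$, $u_1\in(0,u_0)$, $z_1>z_0$ and a continuous nonincreasing function $B$ on $[0,c]$, with $B(c)=z_0$ and $B=z_1$ on $[0,u_1]$, such that the following hold for $z\in[z_0-\rho,z_1]$:
\begin{align}
(\bar g-P)(z,u)&\ge\gamma,&&u_1\le u\le c,\label{eq:B1}\\
m(z,u)&\ge\gamma(z-B(u))^+\quad\text{(for a.e.\ $z$)},&&0\le u\le c,\label{eq:B2}\\
D_{u',u}(z)&\ge\gamma\big[((B(u')-z)^+)^3-((B(u)-z)^+)^3\big],&&0\le u'\le u\le c.\label{eq:B3}
\end{align}
\end{Proposition}

\begin{proof}
1. {\em Construction.} By Lemmas \ref{lem:w} and \ref{lem:right} there are $\rho\in(0,u_0)$ and $\beta_0>0$ such that $\beta(z+u)\ge\beta_0$ and $\bar g-P\ge\beta_0$ on the rectangle $[z_0-\rho,z_0+\rho]\times[u_0-\rho,c]$. For $v\in[u_0-\rho,c]$ define
\[
b(v)=\inf\{z\ge z_0:w(z,v)=0\}.
\]
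Then $b=z_0$ on $[u_0,c]$, and by Lemma \ref{lem:w} the function $w(\cdot,v)$ vanishes on $[b(v),\infty)$. If $b(v)>z_0$ then, within the rectangle and to the left of $b(v)$, it is positive and nonincreasing with $w_{zz}\ge2\beta_0$. Thus
\begin{equation}\label{eq:quad}
w(z,v)\ge\beta_0\big((b(v)\wedge(z_0+\rho)-z)^+\big)^2\quad\text{if }|z-z_0|\le\rho\text{ and }b(v)>z_0.
\end{equation}
By \eqref{eq:wsc}, $w(z_0,v)\le2K(u_0-v)$ for $v\le u_0$. We may therefore choose $u_1\in(u_0-\rho,u_0)$ so that $b\le z_0+\rho/2$ on $[u_1,c]$. Taking $z=b(u)$ in \eqref{eq:wsc} and \eqref{eq:quad} now gives
\begin{equation}\label{eq:holder}
b(u')\le b(u)+C\sqrt{u-u'},\qquad u_1\le u'\le u\le c.
\end{equation}
Set $B(u)=\sup\{b(v):u\vee u_1\le v\le c\}$ and $z_1=B(u_1)$. The function $B$ is nonincreasing, and it is continuous by \eqref{eq:holder}. Because $(z_0,u_0)$ is reflecting, $B>z_0$ on $[0,u_0)$. Inequality \eqref{eq:B1} holds by our choice of rectangle.

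2. {\em $B$ is Lipschitz.} Call $v\in[u_1,u_0)$ a {\em record level} if $b(v)=B(v)$. Fix such a level, write $y=B(v)>z_0$, and for small $t>0$ put
\[
\varphi=tw(\cdot,v)-D_{v,v+t}.
\]
By \eqref{eq:wsc}, $\varphi\le Kt^2$. The $C^1$ function $D_{v,v+t}$ vanishes on $[y,\infty)$, so $\varphi(y)=0$ and $\varphi'(y-)\le0$. On $(z_0-\rho,y)$ we have $m(\cdot,v)=0$, so \eqref{eq:D} and \eqref{eq:wode} give $(\cL-\alpha)\varphi\ge m(\cdot,v+t)-Ct^2$ there. Solving this differential inequality backwards from $y$,
\[
Kt^2\ge\varphi(z_0-\rho)\ge\sqrt{\frac2\alpha}\int_{z_0-\rho}^y\sinh\big(\sqrt{2\alpha}(p-z_0+\rho)\big)\big(m(p,v+t)-Ct^2\big)\,dp.
\]
Since $m\ge0$, it follows that $\int_{z_0}^ym(p,v+t)\,dp\le Ct^2$, with $C$ independent of $v$ and $t$.

On the other hand, for $u_1\le u'\le u\le c$ the function $D_{u',u}$ vanishes on $[B(u'),\infty)$. By \eqref{eq:D},
\begin{equation}\label{eq:mlow}
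m(p,u)\ge\beta_0(u-u')\quad\text{for almost every }p\in(B(u'),z_0+\rho).
\end{equation}
Taking $u'=v+t/2$ and $u=v+t$, we conclude that $B(v)-B(v+t/2)\le Ct$. The right Dini derivatives of $B$ are therefore bounded by a constant $\Lambda>0$ at all record levels.

If $v\in(u_1,u_0)$ is not a record level then, by \eqref{eq:holder}, $B$ is constant on a left neighbourhood of $v$. All but countably many such $v$ are thus interior to an interval of constancy. A continuous function whose right Dini derivatives are bounded by $\Lambda$ outside a countable set is $\Lambda$-Lipschitz. Hence $B$ is $\Lambda$-Lipschitz, and $B'=0$ almost everywhere off the record levels.

3. {\em The two inequalities.} It suffices to consider levels in $[u_1,c]$. If $B(u)<z<z_1$ and $0\le u-u'<(z-B(u))/\Lambda$, then $u'>u_1$ and $B(u')<z$. Letting $u'$ range over the rationals in \eqref{eq:mlow} gives \eqref{eq:B2}. Using \eqref{eq:quad} at the record levels gives
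\[
D_{u',u}(z)=\int_{u'}^uw(z,v)\,dv\ge\frac{\beta_0}{\Lambda}\int_{u'}^u\big((B(v)-z)^+\big)^2|B'(v)|\,dv,
\]
which is \eqref{eq:B3}.
\end{proof}

\section{One shot or infinitely many}\label{sec:gap}

Fix an initial state $(z,c)$, where $z=x-c$ and $c>0$. For a shot control with $\nu<\infty$ let $\ell=J(\xi,\tau)-Q(x;c)$ be its {\em loss}. By Lemma \ref{lem:m} we may apply It\^o's formula to $e^{-\alpha t}P(Z_t,U_t)$ between shots. The growth bounds on $P$ and $P_z$ then give
\begin{multline}\label{eq:loss}
\ell=\EE\bigg[\int_0^\tau e^{-\alpha t}m(Z_t,U_t)\,dt+\sum_{t\le\tau}e^{-\alpha t}D_{U_t,U_{t-}}(Z_t)\\
+e^{-\alpha\tau}(\bar g-P)(Z_\tau,U_\tau)1_{\{\tau<\infty\}}\bigg].
\end{multline}
The three terms are nonnegative. They are the losses due respectively to waiting, firing and stopping in the wrong place.

\begin{Proposition}\label{prop:lower}
Suppose that there is a reflecting point $(z_0,u_0)$ with $z_0\ge z$ and $u_0\le c$, such that $[z,z_0)\times\{c\}\subset\cW$ and $P(z_0,\cdot)$ is constant on $[u_0,c]$. Then there is $\gamma>0$ such that $\ell\ge\gamma(1+\nu)^{-2}$ for every shot control and every stopping time.
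\end{Proposition}

\begin{proof}
Otherwise there is a sequence of policies along which $(1+\nu)^2\ell\to0$. For each of them choose $h>0$ in such a way that
\begin{equation}\label{eq:h}
(1+\nu)h\to0\quad\text{and}\quad\ell/h^2\to0.
\end{equation}
All limits below are along this sequence. With the notation of Proposition \ref{prop:B}, define
\begin{align*}
\sigma_0&=\inf\{t\ge0:Z_t\ge z_0-\rho/2\},\\
\sigma_1&=(\sigma_0+1)\wedge\inf\{t\ge\sigma_0:Z_t\notin(z_0-\rho,z_1)\}.
\end{align*}

1. {\em Reaching the boundary.} If $z\ge z_0-\rho/2$ then $\sigma_0=0$ and we put $E=\Omega$. Otherwise there is $r>0$ such that $w$ and $\bar g-P$ both exceed $r$ on $[z-r,z_0-\rho/2]\times[c-r,c]$. We then let $E$ be the event that $\sigma_0\le1$ and $Z>z-r$ on $[0,\sigma_0]$. In both cases $E\in\cF_{\sigma_0}$ has positive probability and does not depend on the policy. Since $\ell\to0$, the last two terms of \eqref{eq:loss} show that
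\begin{equation}\label{eq:reach}
U_{\sigma_0-}\to c\ \text{ in probability on }E,\qquad\PP(E\cap\{\tau<\sigma_0\})\to0.
\end{equation}
We write $\EE'$ for expectation restricted to $E\cap\{\tau\ge\sigma_0\}$.

2. {\em The loss near the boundary.} Let $S_t=Z_t-B(U_t)$. This process moves as a Brownian motion between shots and can only jump downwards. Let $\tau'=\tau$ if $\tau<\infty$ and $U_\tau>u_1$, let $\tau'=\infty$ otherwise, and put $\sigma=\sigma_1\wedge\tau'$. If $U_t\le u_1$ and $t\in[\sigma_0,\sigma_1]$ then $S_t\le0$, so $S_t^+$ vanishes for $\tau\le t<\sigma$. As $\sigma_1\le2$ on $E$, inserting \eqref{eq:B1}--\eqref{eq:B3} into \eqref{eq:loss} gives
\begin{equation}\label{eq:near}
\EE'\bigg[\int_{\sigma_0}^\sigma S_t^+\,dt+\sum_{\sigma_0\le t\le\sigma}\Delta\big((S^-)^3\big)_t+1_{\{\tau'\le\sigma_1\}}\bigg]\le C\ell.
\end{equation}

3. {\em A test function.} Define $\psi$ by $\psi(0)=0$ and $\psi'(s)=\min\{s^+/h,1\}^2-1$. Then
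\[
-h\le\psi(s)-s^-\le0,\qquad\tfrac12\psi''(s)\le s^+/h^2.
\]
At each shot,
\[
\Delta\psi(S)\le h+\Delta S^-\le2h+\frac{\Delta((S^-)^3)}{3h^2}.
\]
Under $\EE'$, the expected number of shots in $[\sigma_0,\sigma]$ is at most $e^{2\alpha}\nu$. It\^o's formula for $\psi(S)$, together with \eqref{eq:near} and \eqref{eq:h}, now yields
\[
\EE'\big[S^-_\sigma-S^-_{\sigma_0-}\big]\le C\ell/h^2+C(1+\nu)h\to0.
\]
Since $B\ge z_0$ we have $S_\sigma^-\ge(z_0-Z_\sigma)^+$. By \eqref{eq:reach} and the continuity of $B$, $S^-_{\sigma_0-}\to z_0-Z_{\sigma_0}$ in probability on $E$. By \eqref{eq:near}, $\EE'1_{\{\sigma\ne\sigma_1\}}\to0$. All these variables are bounded, so we obtain
\[
\EE\big[1_E\big((z_0-Z_{\sigma_1})^+-(z_0-Z_{\sigma_0})\big)\big]\le0.
\]
By optional sampling the left hand side equals $\EE[1_E(Z_{\sigma_1}-z_0)^+]$. This is strictly positive because $z_1>z_0$, a contradiction.
\end{proof}

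\begin{Theorem}\label{th:gap}
Consider the monotone case with $X=x+W$, and assume (H). For each $x\in\R$ and $c\in(0,\infty)$ exactly one of the following holds.
\begin{enumerate}
\item[a)] One shot is optimal: $Q_1(x;c)=Q(x;c)$.
\item[b)] There is $\gamma=\gamma(x,c)>0$ such that
\[
\frac{\gamma}{N^2}\le Q_N(x;c)-Q(x;c)\le\frac{\mu c^2}{8N^2}\qquad\text{for all }N\ge1.
\]
\end{enumerate}
In case a) we have $\Qf_\eps-Q\le\eps$, while in case b) $\Qf_\eps-Q$ has exact order $\eps^{2/3}$ as $\eps\to0$.
\end{Theorem}

\begin{proof}
We show that if a) fails then Proposition \ref{prop:lower} applies. Consider first any $z_0$ with $(z_0,c)\notin\cW$, and let $u_0$ be the least $u\ge0$ such that $P(z_0,u)=P(z_0,c)$. If $u_0=0$, it is optimal at $(z_0,c)$ to fire all the fuel and then stop optimally. If $P(z_0,u_0)=\bar g(z_0,u_0)$, it is optimal to fire $c-u_0$ and stop at once. In these cases we call $z_0$ {\em simple}.

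In the remaining case $w(z_0,u_0)=0$. This follows from $(z_0,c)\notin\cW$ if $u_0=c$, and from lower semicontinuity if $u_0<c$. Thus either $z_0$ is simple or $(z_0,u_0)$ is reflecting. If $(z,c)\notin\cW$, taking $z_0=z$ proves the claim.

If $(z,c)\in\cW$, let $I$ be the component of $\{y:(y,c)\in\cW\}$ containing $z$, and let $\sigma$ be the exit time of $Z$ from $I$. Since $m(\cdot,c)=0$ on $I$,
\[
P(z,c)=\EE\bigg[\int_0^\sigma e^{-\alpha t}\bar f(Z_t,c)\,dt+e^{-\alpha\sigma}P(Z_\sigma,c)1_{\{\sigma<\infty\}}\bigg].
\]
If every finite endpoint of $I$ is simple, then waiting until $\sigma$ and acting as above is optimal, and a) holds. Otherwise some endpoint $z_0$ gives a reflecting point $(z_0,u_0)$. By Lemmas \ref{lem:right} and \ref{lem:w}, $w(\cdot,c)$ vanishes on $[z_0,\infty)$. Hence $z_0$ is the right endpoint of $I$, and the claim is proved.

When a) fails we therefore have $\ell\ge\gamma(1+\nu)^{-2}$. With at most $N$ shots $\nu\le N$, which gives the lower bound in b). Considering separately $\nu\le\eps^{-1/3}$ and $\nu>\eps^{-1/3}$ gives $\ell+\eps\nu\ge\min\{\gamma/4,1\}\eps^{2/3}$ for $\eps\le1$. The upper bounds follow from Theorem \ref{th:equal}, Corollary \ref{cor:fixed} and $\Qf_\eps\le Q_1+\eps$.
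\end{proof}

\begin{Corollary}\label{cor:kowz}
In the quadratic problem with $\lambda<\alpha\delta$, the dichotomy of Theorem \ref{th:gap} holds at every $x\in\R$, $c\in(0,\infty)$, with upper bound $\delta c^2/(4N^2)$. Each of the two cases occurs at some initial state.
\end{Corollary}

\begin{proof}
The first claim follows from Remark \ref{rem:kowz}, and case a) holds at $x=0$. We work with the monotone problem and suppose that $Q_1=Q$ for all $x\ge0$ and $c>0$. As $c\to\infty$ both values decrease, for $x\ge0$, to
\[
\bar Q=\cS\varphi,\qquad\text{where }\varphi(x)=\min_{y\le x}\{x-y+V_0(y)\}.
\]
We recall from \cite[Section 4]{M} that the value $V_0$ without fuel is even and $C^1$, and that for some $f_0>0$ it equals $\delta x^2$ on $[0,f_0]$ and satisfies $(\cL-\alpha)V_0+f=0$ on $(f_0,\infty)$. It is increasing on $[0,\infty)$ and grows quadratically.

As a limit of $Q(\cdot\,;c)$, the function $\bar Q$ satisfies $\bar Q(x)\le\bar Q(y)+x-y$ for $0\le y\le x$. It thus grows at most linearly, and cannot solve $(\cL-\alpha)\bar Q+f=0$ on any half line $(x,\infty)$. By Proposition \ref{prop:DK} there are arbitrarily large $x$ with
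\[
\bar Q(x)=x-y+V_0(y)<V_0(x)
\]
for a minimiser $y<x$. Here $V_0'(y)=1$, so $y>0$. Since $\bar Q\le V_0$, it follows that $\bar Q(y)=V_0(y)$ and that $\bar Q$ is linear on $[y,x]$.

If $y\le f_0$, then $(\cL-\alpha)\bar Q+f$ has right limit $(\lambda-\alpha\delta)y^2<0$ at $y$, contradicting Proposition \ref{prop:DK}. If $y>f_0$, then on $(f_0,\infty)$ the nonnegative function $V_0-\bar Q$ satisfies $(\cL-\alpha)(V_0-\bar Q)\le0$. It vanishes at $y$ and is positive at $x$, contradicting the strong maximum principle.
\end{proof}

\begin{Remark}
For $\lambda\ge\alpha\delta$ the optimal policy found in \cite[Section 5]{KOWZ} fires at most one shot, so that case a) always holds. For $\lambda<\alpha\delta$, Theorem \ref{th:equal} with $h=c$ shows that the stopping problem of \cite{M} is within $\delta c^2/4$ of the control problem for all $x\ge0$ and $c>0$. This includes the parameter range in which the heuristic of \cite{M} was found to break down.
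\end{Remark}

\appendix
\section{Controlled diffusions}\label{app:sde}

Here we replace $Y=X+\xi$ by the solution $Y^\xi$ of
\[
Y_t=x+\int_0^t\mathbf b(Y_s)\,ds+\int_0^t\boldsymbol\sigma(Y_s)\,dW_s+\xi_t,
\]
where $W$ is a multidimensional Brownian motion. We take $0<c<\infty$ and allow only stopping times $\tau\le T_0$, for a finite horizon $T_0$. Besides \eqref{eq:sc}, we assume that $f$, $g$, $\mathbf b$ and $\boldsymbol\sigma$ are $L$-Lipschitz, and that $\mathbf b$ and $\boldsymbol\sigma$ are $C^1$ with first order Taylor remainders at most $L|z|^2$ for an increment $z$. Matrices carry the Hilbert--Schmidt norm.

\begin{Theorem}\label{th:sde}
Under these assumptions $Q_N-Q\le Cdc^2/N^2$ for every price, where $C$ depends only on $T_0$, $\alpha$, $\mu$ and $L$. In the isotropic case $Q^{c/N}-Q\le C'c^2/N^2$, where $C'$ depends only on these quantities and $k$.
\end{Theorem}

\begin{proof}
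Let $\eta$ be a rounding of $\xi$, put $\epsilon=\eta-\xi$, and write $Y^\eta-Y^\xi=\epsilon+\Xi$. Let $\Xi'$ solve the linearised equation
\[
d\Xi'_t=\nabla\mathbf b(Y^\xi_t)(\epsilon_t+\Xi'_t)\,dt+\nabla\boldsymbol\sigma(Y^\xi_t)(\epsilon_t+\Xi'_t)\,dW_t,\qquad\Xi'_0=0.
\]
The process $\epsilon$ is bounded and $\hE\epsilon=0$, so the stochastic Fubini theorem and uniqueness give $\hE\Xi'=0$. The difference $\Xi-\Xi'$ solves a linear equation whose inhomogeneous terms are bounded by $L|\epsilon+\Xi|^2$. The Burkholder--Davis--Gundy and Gronwall inequalities, whose constants do not depend on the dimension, give
\[
\EE\sup_{t\le T_0}|\Xi_t|^2\le C\,\EE\int_0^{T_0}|\epsilon_t|^2dt,\qquad
\EE\sup_{t\le T_0}|\Xi_t-\Xi'_t|\le C\,\EE\Big(\int_0^{T_0}|\epsilon_t+\Xi_t|^4dt\Big)^{1/2}.
\]
By \eqref{eq:sc} and the Lipschitz property,
\[
\hE f(Y^\eta_t)\le f(Y^\xi_t)+L\,\hE|\Xi_t-\Xi'_t|+C\,\hE|\epsilon_t+\Xi_t|^2,
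\]
and similarly for $g$. The average fuel cost is unchanged, so
\begin{equation}\label{eq:sde}
\hE J(\eta,\tau)\le J(\xi,\tau)+C\,\EE\hE\bigg[\Big(\int_0^{T_0}|\epsilon_t|^4dt\Big)^{1/2}+|\epsilon_\tau|^2\bigg].
\end{equation}
The rounding of Corollary \ref{cor:round} has $\hE|\epsilon_t|^4\le Cd^2(c/N)^4$, which proves the first claim.

In the isotropic case use \eqref{eq:strat} with $h=c/N$. Doob's inequality strengthens \eqref{eq:var} to $\hE\sup_t|\epsilon_t|^2\le Ch^2(1+\sum_ja_j)$. The control $\xi'$ from the proof of Theorem \ref{th:equal} satisfies $\EE\sup_{t\le T_0}|Y^{\xi'}_t-Y^\xi_t|\le Ch$, so the comparison made there gives
\[
khe^{-\alpha T_0}\,\EE\sum_ja_j\le Ch+J(\xi,\tau)-Q.
\]
We substitute these bounds into \eqref{eq:sde} and let $J(\xi,\tau)\downarrow Q$.
\end{proof}

\end{document}
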